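# One auxiliary variable perfectly reduces all 2d-variable functions to degree d, for every large d

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dattani and Chau showed that one auxiliary variable is enough to reduce any real function of 4 binary variables to degree 2. We prove that for every sufficiently large $d$, one auxiliary variable is enough to reduce any real function of $2d$ binary variables to degree $d$. All values of the function are recovered exactly by minimizing over the new variable. Both $2d$ and $d$ are best possible, and the reduced polynomial has exactly as many coefficients as the function has values. A simpler construction handles $2d-1$ variables for every $d$. The least degree that one auxiliary variable can guarantee for $n$-variable functions is therefore $\lceil n/2\rceil$ for all odd $n$ and all large even $n$. The best guarantee we can derive from earlier methods is $n-2$.

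## I. Introduction

High-degree functions of binary variables occur in computer vision, integer factoring and other optimization problems [1, 2]. Their degree is usually lowered by adding auxiliary variables, each of which doubles the search space. It is natural to ask how much a single such variable can achieve.

Rosenberg's substitution of 1975 spends one auxiliary variable on a product of two variables [3], which lowers the degree of a general function by 1. Anthony, Boros, Crama and Gruber showed that reaching degree 2 takes $\Theta(2^{n/2})$ auxiliary variables in the worst case [4]. Boros, Crama and Rodríguez-Heck showed that logarithmically many suffice for monomials and some other symmetric functions [5].

In 2019 Dattani and Chau showed that one auxiliary variable quadratizes every 4-variable function [6]. Their result has no parameter to spare: the function has 16 values, and a quadratic in 5 binary variables has 16 coefficients. The same equality holds in every degree, because
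$$\sum_{k\le d}\binom{2d+1}{k}=2^{2d}.$$
We prove that their theorem also holds in every sufficiently large degree. Their argument is a table of 35 cases specific to 4 variables, so a different method is needed.

Several of our tools are known. Penalty terms go back to [3], and we use bit-flipping as in [1, 6]. Lemma 1 is the product argument of [5]. The interpolation in Lemma 2 is the standard one for the majority function [7, 8]. The decomposition used in the Appendix is due to Dunkl [9]; see also [10, 11].

## II. Results

A *perfect reduction* of $f:\{0,1\}^n\to\mathbb R$ to degree $d$ with 1 auxiliary variable is a polynomial $g(b,b_a)$ of total degree at most $d$ such that
$$f(b)=\min_{b_a\in\{0,1\}}g(b,b_a)\qquad\text{for all }b .$$

**Theorem 1: There is a constant $d_0$ such that, for every $d\ge d_0$, every real function of $2d$ binary variables has a perfect reduction to degree $d$ with 1 auxiliary variable.**

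**Theorem 2: The least degree to which all $n$-variable functions can be perfectly reduced with 1 auxiliary variable is $\lceil n/2\rceil$, for every odd $n$ and every even $n\ge 2d_0$. For the remaining even $n$ it is $n/2$ or $n/2+1$.**

Theorem 2 follows from Theorem 1 and Lemmas 1–2, with a dummy variable added for the remaining even $n$.

Call a pair $p=(p^+,p^-)$ *admissible* if $\deg p^\pm\le d$ and $\deg(p^+-p^-)\le d-1$. Writing $g=p^++b_a(p^--p^+)$ shows that a perfect reduction is the same thing as an admissible pair with $f=\min(p^+,p^-)$. We write $|x|$ for the number of ones in $x$.

---

**Lemma 1: If $b_1\cdots b_n$ has a perfect reduction to degree $d$ with 1 auxiliary variable, then $n\le 2d$.**

*Proof:* The product $p^+p^-$ is nonzero at the all-ones point and zero elsewhere, so its multilinear degree is $n$. ∎

---

**Lemma 2: For every $d\ge1$, every function of $2d-1$ variables has a perfect reduction to degree $d$ with 1 auxiliary variable.**

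*Proof:* The case $d=1$ is trivial. Otherwise let $h=d-1$ and write $f=f_0(x)+tf_1(x)$, with $x\in\{0,1\}^{2h}$ and $t\in\{0,1\}$. Truncating the multilinear expansion of $f_k$ gives $p_k$ of degree at most $h$ that equals $f_k$ when $|x|\le h$. Truncating in the variables $1-x_j$ gives $q_k$ of degree at most $h-1$ that equals $f_k-p_k$ when $|x|>h$. Put
$$p^+=p_0+tp_1+M\binom{|x|}{h+1},$$
$$p^-=p_0+tp_1+q_0+tq_1+M\binom{2h-|x|}{h}\left(1+\frac{(-1)^h|x|}{h+1}\right).$$
The two multiples of $M$ have the same leading coefficient in $|x|$, so the pair is admissible. The first is zero for $|x|\le h$ and positive otherwise. The second is zero for $|x|>h$ and positive otherwise. Hence $f=\min(p^+,p^-)$ for large $M$. ∎

---

This proof chooses a *pattern* $\sigma(b)\in\{+,-\}$ that says which polynomial attains the minimum. It solves $p^\sigma=f$, where $p^\sigma(b)=p^{\sigma(b)}(b)$, and then adds a penalty pair $p_0$ with $p_0^\sigma=0$.

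That method cannot work for $2d$ variables. Admissible pairs then form a space of dimension exactly $2^{2d}$, so if a penalty exists, the map $p\mapsto p^\sigma$ is not onto. We will construct patterns for which it misses only one dimension. We recover that dimension by reversing the pattern at a single point where the penalty is exponentially small.

From now on $h=d-1$ is large. We write $X\lesssim Y$ for $X\le h^{O(1)}Y$ with an absolute exponent, $X\approx Y$ if this holds in both directions, and $X\sim Y$ if $X/Y\to1$.

Split $b=(x,z)$ with $x\in\{0,1\}^{2h}$ and $z\in\{0,1\}^2$. Call $z=00,01,11,10$ the *sheets* $1,2,3,4$, with parities $\chi_z=+1,-1,+1,-1$. Put $w=|x|-h$. A *row* is the set of points with given $(z,w)$.

In each sheet, start with the sign $+$ for $w\le0$ and $-$ for $w>0$. For even $a$ and odd $a'$, the *swap* $[a,a']$ reverses the signs of the four rows $-a-1,\,-a,\,a',\,a'+1$. We abbreviate $[a,a+1]$ to $[a]$. Table I defines two patterns $\sigma_z(w)$, which differ only in sheet 1. A row whose sign has been reversed is called *altered*.

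**Table I.** The alterations defining patterns I and II.

| Sheet | $h$ even | $h$ odd |
|---|---|---|
| 1 | I: $[2],[8]$; II: $[4],[6]$ | I: $[2],[8]$; II: $[4],[6]$ |
| 2 | none | row $0$ |
| 3 | $[A]$, $[h-2]$, row $-h$ | $[A]$, $[h-1,h-2]$ |
| 4 | $[0]$, $[B]$, $[C,C+G]$ | $[0]$, $[B]$, $[C,C+G]$ |

Lemmas 3–6 are proved in the Appendix. Lemmas 3–5 hold for both patterns.

---

**Lemma 3: One can choose even integers $A\sim h/5$, $B\sim h/2$, $C\sim 7h/10$ and an odd integer $G$ with $3\le G=O(\sqrt h)$, so that there is an admissible pair $p_0$, constant on rows, with $p_0^\sigma=0$ and $S:=p_0^{-\sigma}>0$ everywhere.**

Fix the parameters and the pair constructed in that proof. Let $q=p_0^+-p_0^-=-\sigma S$, and define
$$\Lambda(f)=\sum_b(-1)^{|b|}q(b)f(b),\qquad \|f\|^2=4^d\sum_{|U|>d}\binom{|U|}{d}^2\hat f(U)^2 .$$
Here $\hat f(U)$ is the Fourier coefficient of $\prod_{j\in U}(2b_j-1)$. Neither quantity changes when a polynomial of degree at most $d$ is added to $f$.

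---

**Lemma 4: There is a linear map $f\mapsto Tf=(T^+f,T^-f)$ such that $T^\sigma f=f$ always, and $Tf$ is admissible whenever $\Lambda(f)=0$. After a suitable polynomial of degree at most $d$ is added to $f$,**
$$|T^{-\sigma}f-f|\lesssim(3/2)^h\,\|f\|\,S\quad\textbf{at every point.}$$

---

**Lemma 5: Let $b^*$ lie in row $(3,A+2)$ or row $(4,B+2)$, let $\delta$ be the indicator of $b^*$, and let $\Gamma=T^{-\sigma}\delta$. There is $\kappa\ge2^{(1-o(1))h}S(b^*)$ such that**
$$\Gamma(b^*)=-\kappa S(b^*),\qquad |\Gamma(b)|\le\tfrac12\kappa S(b)\quad(b\ne b^*).$$

---

**Lemma 6: For every $f$, one can permute and flip the variables, and choose one of the two patterns, so that $|\Lambda(f)|\gtrsim\|f\|$.**

---

*Proof of Theorem 1:* If $\|f\|=0$, then $f$ already has degree at most $d$, so assume $\|f\|>0$. Permuting variables, flipping variables and adding a polynomial of degree at most $d$ affect neither $\|f\|$ nor the existence of a reduction. We may therefore assume the bounds of Lemmas 6 and 4.

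The two rows in Lemma 5 both have sign $+$, and $|b|$ has opposite parities on them. So we can choose $b^*$ such that
$$\Lambda(f+\tau\delta)=0,\qquad \tau=|\Lambda(f)|/S(b^*)>0 .$$
Put $R=T^{-\sigma}f-f$ and
$$p=T(f+\tau\delta)+t\,p_0,\qquad t=\tau\kappa-R(b^*)/S(b^*).$$
This pair is admissible, and
$$p^\sigma=f+\tau\delta,\qquad p^{-\sigma}-f=R+\tau\Gamma+tS .$$
At $b^*$ we have $p^\sigma>f$ and $p^{-\sigma}=f$. At every other point $p^\sigma=f$, and
$$\frac{p^{-\sigma}-f}{S}\ \ge\ \frac{\tau\kappa}{2}-2\max\frac{|R|}{S}\ \ge\ \left(2^{(1-o(1))h}-h^{O(1)}(3/2)^h\right)\|f\| .$$
This is positive once $h$ exceeds a constant independent of $f$. Hence $f=\min(p^+,p^-)$. ∎

## III. Examples

### A. An arbitrary 2d-variable function

Let $f$ be given by a table of $2^{2d}$ real values, with $d\ge d_0$.

#### Previous state-of-the-art

Rosenberg's substitution on $d$ disjoint pairs reaches degree $d$ with $d$ auxiliary variables. Alternatively, one can apply [6] to four of the variables, separately for each setting of the others, and reuse the same auxiliary variable. This reaches degree $2d-2$. Combining the two methods reaches degree $d$ with $d-1$ auxiliary variables. We know of no better bounds in the literature.

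#### Comparison

**Degree reached with 1 auxiliary variable:** Previous ($2d-2$), Present ($d$, optimal).

**Auxiliary variables needed to reach degree $d$:** Previous ($d-1$), Present (1, optimal).

### B. A sum of N functions on 3×3 image patches

Perfect reductions with separate auxiliary variables can be added, even when the patches overlap. Each summand has 9 binary variables, so Lemma 2 applies with $d=5$.

#### Comparison

**Degree reached with 1 auxiliary variable per patch:** Previous (7, using [6] as above), Present (5, optimal for a general patch).

## IV. Discussion

Theorem 1 is asymptotic, and we have not computed $d_0$. Its conclusion holds for $d=2$ by [6]. It fails for $d=1$, since the minimum of two parallel affine functions is affine. The cases $3\le d<d_0$ remain open.

Two auxiliary variables do suffice for every $d\ge2$. Write $f=f_0+z_1f_1+z_2f_2+z_1z_2f_3$, replace $z_1z_2$ by Rosenberg's substitution, and treat each $f_k(x)$ as in Lemma 2.

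We have optimized only the degree and the number of auxiliary variables. The coefficients in our reductions can be exponentially larger than the values of $f$.

## Appendix

### A. Reduction to polynomials in w

For $0\le i\le h$, let $H_i$ be the space of multilinear polynomials in $x$ that are homogeneous of degree $h-i$ and annihilated by $\sum_j\partial/\partial x_j$. We use the following facts [10, Theorem 3.6, Lemma 3.7, Corollary 3.9, Theorem 3.10].

- $H_i$ is spanned by the products of $h-i$ differences $x_j-x_{j'}$ with disjoint indices. Its dimension is $\binom{2h}{h-i}-\binom{2h}{h-i-1}$.
- There are bases $\Phi_i$ of $H_i$ such that, on each layer $|x|=h+w$, the $\varphi\in\Phi_i$ with $i\ge|w|$ form an orthogonal basis of all functions, with $\sum_x\varphi(x)^2=\binom{2i}{i+w}$. Those with $i<|w|$ vanish on the layer.

Thus $\Phi_h=\{1\}$, and every $f$ has a unique expansion
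$$f(x,z)=\sum_i\sum_{\varphi\in\Phi_i}\varphi(x)F^\varphi_z(w),$$
where $F^\varphi_z$ is defined for $|w|\le i$. Bessel's inequality gives
$$\sum_{\varphi\in\Phi_i}\varphi(x)^2\le\binom{2i}{i+w}.\tag{1}$$

An *$i$-system* is a pair $P^\pm$ of polynomials in $w$ and the two bits of $z$, multilinear in $z$, of total degree at most $i+1$, whose difference has degree at most $i$. For $i=0$ we take them independent of $w$. If $P$ is an $i$-system and $\varphi\in H_i$, then $\varphi P$ is admissible. *Problem $i$* asks, given $F$, for an $i$-system with $P^\sigma=F$ on the rows $|w|\le i$.

For $i\ge1$, eight polynomials $P_z^\pm(w)$ form an $i$-system exactly when
$$P_z^\pm=\alpha w^{i+1}+\xi_z^\pm w^i+\zeta_z^\pm w^{i-1}+\cdots$$
with a common $\alpha$, and
$$\sum_z\chi_z\xi_z^+=0,\qquad \xi_z^+-\xi_z^-\text{ is independent of }z,\qquad\sum_z\chi_z(\zeta_z^+-\zeta_z^-)=0.\tag{2}$$
Including the equality of leading coefficients, these are 12 linear conditions.

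Let $\Pi_{i,z}^\pm(w)$ be the monic polynomial whose roots are the rows of sign $\pm$ in sheet $z$ with $|w|\le i$. Summing over $|w|\le i$, define
$$\varepsilon_z=\sum\sigma_z(w),\qquad m_z=i(i+1)+\sum\sigma_z(w)w,\qquad s_z=\sum\sigma_z(w)w^2 .$$
An unaltered sheet has $(\varepsilon,m,s)=(1,0,0)$. A swap $[a,a']$ lying wholly in $[-i,i]$ leaves $\varepsilon$ unchanged, adds $4(a+a'+1)$ to $m$, and adds $4(a+a'+1)(a'-a)$ to $s$.

Suppose that every $\varepsilon_z=\pm1$, and consider Problem $i$ with $F=0$ and $\alpha=1$. In sheet $z$, the polynomial of sign $\varepsilon_z$ must be $\Pi_{i,z}^{\varepsilon_z}$. The other must be $(w-\beta_z)\Pi_{i,z}^{-\varepsilon_z}$ for some $\beta_z$. By Newton's identities, (2) is equivalent to the existence of $\gamma$ with
$$\beta_z=\varepsilon_z(m_z-\gamma),\qquad\sum_z\chi_z\beta_z=0,\qquad\sum_z\chi_z(s_z-\varepsilon_z\beta_z^2)=0.\tag{3}$$

### B. Proof of Lemma 3

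We solve (3) for $i=h$. Both patterns have $m_1=s_1=96$ and $m_2=s_2=0$. Put
$$\mu_3=8(A+h),\qquad\mu^*=4(2C+G+1),\qquad\mu_4=8(B+2)+\mu^* .$$
Then $m_4=\mu_4$ and $s_4=\mu_4+(G-1)\mu^*$. Choose an integer $J\sim\sqrt h$ and let $e=16J$.

*Even $h$.* Here $\varepsilon=(1,1,-1,1)$, $m_3=\mu_3+2h$ and $s_3=\mu_3-2h^2$. Take
$$\gamma=\mu_4+h+e,\qquad\beta=(96-\gamma,\ -\gamma,\ -h-e-96,\ -h-e).$$
Then (3) holds provided that $\mu_4=\mu_3-2e-96$ and $(G-1)\mu^*=32X$, where
$$X=48A+(2J+60)h+16J^2+J-570 .$$
Choose a prime $k\sim40J/7$, and an even $A=h/5+O(k)$ with $k\mid X$. Both conditions are met by
$$G=2k+1,\qquad C=2X/k-k-1,\qquad B=A+h-4J-14-2X/k .$$

*Odd $h$.* Here $\varepsilon=(1,-1,1,1)$, $m_3=\mu_3$ and $s_3=\mu_3-16(h-1)$. Take
$$\gamma=-e,\qquad\beta=(e+96,\ -e,\ \mu_3+e,\ \mu_4+e).$$
Then (3) holds provided that $\mu_4=\mu_3+2e+96$ and $(G-1)\mu^*=32X$, where
$$X=16(J+3)(A+h)-\tfrac{h-1}{2}+48J^2+191J .$$
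Choose the parity of $J$ so that $X$ is odd. Choose a prime $k\sim192J/7$, and an even $A=h/5+O(k)$ with $k\mid X$. Both conditions are met by
$$G=4k+1,\qquad C=X/k-2k-1,\qquad B=A+h+4J+10-X/k .$$

In both cases $k$ exists by the prime number theorem, and $A$ exists because its coefficient in $X$ is coprime to $k$. The integers $B$ and $C$ are even, with $B\sim h/2$ and $C\sim7h/10$. Let $p_0$ be the resulting $h$-system divided by $h!$.

To check positivity, group the rows into pairs $\{2l-1,2l\}$. Except in sheet 2 for odd $h$, the two rows of each pair have the same sign. They contribute the factor $(w-2l+1)(w-2l)$, which is positive at all other integers.

- For even $h$, the remaining factors are $w+h$ and $w-\beta_z$, and every $\beta_z<-h$.
- For odd $h$ and $z\neq2$, the remaining factor is $(w-h)(w-\beta_z)$, in $p_0^-$. Both $h$ and $\beta_z$ exceed every row of sign $+$.
- For odd $h$ and $z=2$, we have $h!\,p_0^+=(w+e)(w+1)\cdots(w+h)$, which is positive for $w\ge0$. Also $h!\,p_0^-=w(w-1)\cdots(w-h)$, which is positive for $w<0$.

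Hence $S>0$. ∎

### C. Proof of Lemma 4

**Step 1: criteria for uniqueness.** Consider Problem $i$ with $F=0$. Put $E=\sum_z\chi_z\operatorname{sgn}\varepsilon_z$ and
$$\Delta=E\sum_z\chi_z(s_z-\varepsilon_zm_z^2)+\Big(\sum_z\chi_z\varepsilon_zm_z\Big)^2 .$$

Suppose $\alpha=0$. In each sheet the polynomial of the majority sign has too many roots, so it vanishes. Let $c$ be the common value of $\xi_z^+-\xi_z^-$. The first condition in (2) becomes $cE=0$. This leads to three criteria.

(a) *If $i=0$ and $E\ne0$, the only solution is zero.* The same argument applies with $c=P^+-P^-$.

(b) *If one $\varepsilon_z$ is $\pm3$, the others are $\pm1$, and $E\ne0$, the only solution is zero.* One polynomial has $i+2$ roots, so $\alpha=0$ and then $c=0$. Seven of the eight polynomials now vanish. The eighth has $i-1$ roots and, by (2), degree at most $i-2$.

(c) *If $i\ge1$, all $\varepsilon_z=\pm1$, and there is a nonzero solution, then $\Delta=0$.* If $\alpha\ne0$, eliminate $\gamma$ from (3). If $\alpha=0$, then $P_z^+-P_z^-=c\,\Pi_{i,z}^{-\varepsilon_z}$ with $c\ne0$. Hence $E=0$, and the last condition in (2) gives $\sum\chi_z\varepsilon_zm_z=0$.

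For $i=h$ we have $E=\pm2$, so a solution with $\alpha=0$ is zero. The solutions are therefore the multiples of $p_0$.

**Step 2: uniqueness for every $i<h$.** For $i=0$ and $i=1$ we have $E\in\{2,4\}$. Criterion (a) covers $i=0$, and $\Delta=16(1-E)\ne0$ for $i=1$.

For $2\le i<A$ we have $m_2=s_2=m_3=s_3=0$ and $m_4=s_4=8$.

- If $\varepsilon_1=1$, then $m_1=s_1\in\{0,24,96\}$. Here $\Delta=(m_1-8)^2$ for even $h$, and $\Delta=(8-m_1)(m_1+22)$ for odd $h$. Neither vanishes.
- If $\varepsilon_1=-1$, then $m_1>0$ and $s_1\in\{-8,-32,-104\}$. For odd $h$, $\Delta=(m_1+8)^2\neq0$. For even $h$, $\Delta=16-2s_1-(m_1-8)^2\neq0$, because $32$, $80$ and $224$ are not squares.

Criterion (b) covers $C<i<C+G$, where $\varepsilon_4=-3$. For odd $h$ it also covers $i=h-2$ and $i=h-1$, where $\varepsilon_3=3$. Table II gives the leading behavior of $\Delta$ at the other values up to $h-2$.

**Table II.** Limits as $h\to\infty$, with $m$ in units of $h/10$, and $s,\Delta$ in units of $(h/10)^2$. The limits of $m$ and $s$ in sheets 1 and 2 are zero.

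| $i$ | $\varepsilon_3,\varepsilon_4$ | $m_3,m_4$ | $s_3,s_4$ | $\Delta$, $h$ even | $\Delta$, $h$ odd |
|---|---|---|---|---|---|
| $A$ | $-,+$ | 4, 0 | −8, 0 | 0 | 16 |
| $A+1$ | $-,+$ | 12, 0 | −8, 0 | −128 | 144 |
| $A+2,\dots,B-1$ | $+,+$ | 16, 0 | 0, 0 | 256 | −256 |
| $B$ | $+,-$ | 16, 10 | 0, −50 | 64 | −548 |
| $B+1$ | $+,-$ | 16, 30 | 0, −50 | −96 | −2308 |
| $B+2,\dots,C-1$ | $+,+$ | 16, 40 | 0, 0 | 576 | 3264 |
| $C$ | $+,-$ | 16, 54 | 0, −98 | −1248 | −7396 |
| $C+G$ | $+,-$ | 16, 82 | 0, −98 | −4160 | −17924 |
| $C+G+1,\dots,h-3$ | $+,+$ | 16, 96 | 0, 0 | 6400 | 24320 |
| $h-2$ ($h$ even) | $-,+$ | 36, 96 | −200, 0 | −3200 | |

Two cases remain, both for even $h$. At $i=A$ the exact value is $\Delta=25872-352A\ne0$. For $i=h-1$, substitute $m_3=\mu_3-2y$ and $s_3=\mu_3-2y^2$, keeping the other data as at $i=h$. Then $\Delta$ is affine in $y$, with slope $4(96+\mu_3-\mu_4)\ne0$. By (c) it vanishes at $y=-h$, which is the case $i=h$. So it does not vanish at $y=h$, which is the case $i=h-1$.

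**Step 3: definition of $T$.** For $i\ge1$ write
$$P_z^\pm=I_z^\pm+\Pi_{i,z}^\pm Y_z^\pm,$$
where $I_z^\pm$ is the Lagrange interpolant of $F_z$ at the roots of $\Pi_{i,z}^\pm$. Each $\Pi$ has degree between $i-1$ and $i+2$, and the polynomials $Y$ have 12 unknown coefficients in total. The 12 conditions for an $i$-system give a square linear system with integer matrix entries $\lesssim1$. It is invertible for $i<h$ and has rank 11 for $i=h$.

For $i<h$, take the unique solution. For $i=h$, fix an invertible $11\times11$ submatrix, solve those 11 equations, and set the remaining unknown to zero. For $i=0$, take the unique solution of Problem 0, which is a $4\times4$ system. Define $Tf=\sum_\varphi\varphi P^\varphi$. This is linear in $f$, and $T^\sigma f=f$. By Cramer's rule,
$$|Y_z^\pm(w)|\lesssim\text{the largest absolute coefficient of }w^{i+1},w^i,w^{i-1}\text{ in the eight interpolants}.\tag{4}$$

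The pair $Tf$ is admissible whenever Problem $h$ is solvable for the component $\varphi=1$. The solvable data form a hyperplane. For any admissible $p$, the identity $p_0^\sigma=0$ gives
$$q\,p^\sigma=q\,p^--p_0^-(p^+-p^-).$$
The right side has degree below $2d$, so $\Lambda(p^\sigma)=0$. Since $\Lambda$ is nonzero and depends only on the component $\varphi=1$, that hyperplane is $\{\Lambda=0\}$.

**Step 4: the estimate.** For a point $b$ in row $(z,w)$, put $r=|w|$ if the row is altered and $r=0$ otherwise. Only boundedly many rows are altered, so for $|w|\le i$,
$$|\Pi_{i,z}^{-\sigma}(w)|\approx\begin{cases}(i+|w|)!/|w|!&\text{on an unaltered row,}\\ r!\,(i-r)!&\text{on an altered row.}\end{cases}\tag{5}$$
Also $S\approx|\Pi_{h,z}^{-\sigma}(w)|/h!$, because $S>0$ and the $\beta_z$ are integers of size $O(h)$. It follows that
$$\sqrt{\binom{2i}{i+w}\Big/\binom{2i}{i}}\;\frac{|\Pi_{i,z}^{-\sigma}(w)|}{i!}\lesssim\theta(i,r)\,S(b),\qquad\theta(i,r):=\frac{h!}{(h-r)!}\sqrt{\frac{(i-r)!}{(i+r)!}} .\tag{6}$$
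The function $\theta$ is nonincreasing in $i$, so
$$\theta(i,r)\le\theta(r,r)=\binom hr\binom{2r}{r}^{-1/2}\lesssim\binom hr2^{-r}\le(3/2)^h.\tag{7}$$

For $\varphi\in\Phi_i$, let $N_\varphi$ be the largest absolute finite difference of $F^\varphi$ of total order $i+2$ in $w$ and the two bits of $z$. Subtract from $F^\varphi$ its Newton expansion up to total order $i+1$ at $(w,z)=(-i,00)$. This changes $f$ by a polynomial of degree at most $d$. Summing along paths from that corner shows that all differences of orders $i+1$, $i$ and $i-1$ are now $\lesssim N_\varphi$.

A divided difference of order $k$ at integer nodes is a convex combination of consecutive $k$th differences divided by $k!$. So all divided differences of orders $i-1$ to $i+2$ are $\lesssim N_\varphi/i!$. Newton's formula, its remainder term and (4) give
$$|P^{-\sigma}-F^\varphi|\lesssim N_\varphi\,|\Pi_{i,z}^{-\sigma}(w)|/i! .$$
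For $i=0$ this is immediate. By (1), (6), (7) and Cauchy–Schwarz, it remains to prove
$$\binom{2i}{i}\sum_{\varphi\in\Phi_i}N_\varphi^2\lesssim\|f\|^2.\tag{8}$$

Let $K_l(w)$ be the coefficient of $y^l$ in $(1+y)^{i+w}(1-y)^{i-w}$. Expand $F^\varphi=\sum c_{\varphi,l,\psi}K_l(w)\psi(z)$, where $\psi$ runs over the four characters of $z$.

If $\varphi$ is a product of differences, then $\varphi K_l$ is $\varphi$ times the $l$th elementary symmetric polynomial in the other $2i$ variables $2x_j-1$. Hence $\varphi K_l\psi$ lies in Fourier level $L=h-i+l+\deg\psi$. These functions are orthogonal, with mean square $4^{i-h}\binom{2i}{l}$. Therefore
$$\|f\|^2=\sum_{L>d}4^{i+1}\binom{2i}{l}\binom Ld^2c_{\varphi,l,\psi}^2 .$$

By the generating function, the $k$th differences of $K_l$ are at most $2^k\binom{2i-k}{l-k}$ in absolute value. Taking $k=i,i+1,i+2$ gives
$$N_\varphi\lesssim2^i\sum_{L>d}\binom{i}{l-i}|c_{\varphi,l,\psi}| .$$
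Finally, for $L>d$,
$$\binom{2i}{i}\binom{i}{l-i}^2=\binom{2i}{l}\binom li\binom{i}{l-i}\le\binom{2i}{l}\binom li^2\lesssim\binom{2i}{l}\binom Ld^2 .$$
Cauchy–Schwarz over the $O(h)$ pairs $(l,\psi)$ now gives (8). ∎

### D. Proof of Lemma 5

Let $b^*=(x^*,z^*)$ lie in the row $w=i_0$, where $i_0=A+2$ or $B+2$. Let $P_i$ be the solution from Step 3 when $F$ is the indicator of this row. Then $\Gamma=\sum_{i\ge i_0}\Gamma_i$, where
$$\Gamma_i=Z_i(x)P_i^{-\sigma},\qquad Z_i(x)=\binom{2i}{i+i_0}^{-1}\sum_{\varphi\in\Phi_i}\varphi(x^*)\varphi(x).$$
By (1),
$$Z_i(x)^2\le\binom{2i}{i+w}\Big/\binom{2i}{i+i_0}.\tag{9}$$
We show that, after division by $S$, the single value $\Gamma_{i_0}(b^*)$ dominates everything else.

**Step 1: the main term.** For $i_0\le i\le i_0+h/100$, the numbers $\varepsilon_z,m_z,s_z$ do not depend on $i$. We look for $P_i$ as $\alpha_i$ times a monic system of the form used in (3), with the root $i_0$ of $P_{z^*}^+$ moved to $i_0+\eta$. Writing $\tilde\beta_z$ for the extra roots, the conditions become
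$$\tilde\beta_z=\varepsilon_z(m_z+\eta\,1_{z=z^*}-\tilde\gamma),$$
$$\sum_z\chi_z\tilde\beta_z+\chi_{z^*}\eta=0,\qquad\sum_z\chi_z(s_z-\varepsilon_z\tilde\beta_z^2)+\chi_{z^*}(2i_0\eta+\eta^2)=0 .$$
For even $h$, the first sum determines $\eta$, and the second is then linear in $\tilde\gamma$. For odd $h$, the first expresses $\tilde\gamma$ in terms of $\eta$, and the second is then linear in $\eta$. In units of $h/10$, the limits are as follows.

| $h$ | $z^*$ | $i_0$ | Linear equation | $\eta$ | $\tilde\beta_{z^*}$ |
|---|---|---|---|---|---|
| even | 3 | 2 | $16\tilde\gamma=32$ | −8 | 6 |
| even | 4 | 5 | $24\tilde\gamma=504$ | −12 | 7 |
| odd | 3 | 2 | $12\eta=-128$ | −32/3 | 8 |
| odd | 4 | 5 | $94\eta=-1632$ | −816/47 | 812/47 |

So for large $h$ a solution exists, and both $-\eta$ and $\tilde\beta_{z^*}-i_0$ are positive and of order $h$. The requirement that $P_i^+=1$ on the row of $b^*$ gives $1/\alpha_i=-\eta\,(\Pi_{i,z^*}^+)'(i_0)$. Hence
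$$\alpha_i>0,\qquad\alpha_i/\alpha_{i_0}=(2i_0)!/(i+i_0)! .\tag{10}$$
By uniqueness, this system is $P_i$. On the row of $b^*$,
$$P_{i_0}^-=\alpha_{i_0}(i_0-\tilde\beta_{z^*})\,\Pi_{i_0,z^*}^-(i_0)<0 .$$

On that row, $Z_{i_0}(x)$ depends only on the Hamming distance $2l$ from $x$ to $x^*$. Call its value $Z^{(l)}$. Taking the trace of the projection onto $H_{i_0}$ gives
$$Z^{(0)}=\frac{2i_0+1}{h+i_0+1}\ge\frac14 .$$
Up to a fixed sign, $Z_{i_0}(x)$ is the coefficient in $Z_{i_0}$ of the monomial indexed by the zeros of $x$. The equation $\sum_j\partial Z_{i_0}/\partial x_j=0$ therefore reads
$$(l+1)Z^{(l)}+(h+i_0-l)Z^{(l+1)}=0 .$$
It follows that
$$|Z^{(l)}|=Z^{(0)}\binom{h+i_0}{l}^{-1}\le Z^{(0)}/h\qquad(1\le l\le h-i_0).\tag{11}$$

Let $\kappa_0=-\Gamma_{i_0}(b^*)/S(b^*)>0$ and $\Theta=\theta(i_0,i_0)$. For every $i\ge i_0$ we have $|(\Pi_{i,z^*}^+)'(i_0)|\approx(i+i_0)!/i_0!$. Together with (5), this gives
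$$S(b^*)\approx\binom h{i_0}^{-1},\qquad\kappa_0\approx\Theta^2S(b^*),\qquad\Theta^2=\binom h{i_0}^2\Big/\binom{2i_0}{i_0}\ge2^{(1-o(1))h}.\tag{12}$$
The last bound follows from Stirling's formula: $h^{-1}\log_2\Theta^2$ tends to $1.04\ldots$ when $i_0\sim h/5$, and to $1$ when $i_0\sim h/2$.

**Step 2: distant terms.** Define $r$ as in (5), and put $\rho(i,r)=\theta(i,r)\theta(i,i_0)/\Theta^2$. The only nonzero interpolant is $\Pi_{i,z^*}^+(w)/\big((w-i_0)(\Pi_{i,z^*}^+)'(i_0)\big)$. So (4) gives, for all $i\ge\max(i_0,|w|)$,
$$|P_i^{-\sigma}|\lesssim|\Pi_{i,z}^{-\sigma}(w)|\,\frac{i_0!}{(i+i_0)!}.$$
Combining this with (6), (9) and (12),
$$|\Gamma_i(b)|\lesssim\rho(i,r)\,\kappa_0S(b).\tag{13}$$

We have $\rho(i_0,i_0)=1$. For large $h$, each of the following ratios is at most $0.9$:
$$\frac{\rho(i,r)}{\rho(i-1,r)}\le\sqrt{\frac{i-i_0}{i+i_0}}\qquad(i>\max(r,i_0)),$$
$$\frac{\rho(i_0,r-1)}{\rho(i_0,r)}=\frac{\sqrt{(i_0-r+1)(i_0+r)}}{h-r+1}\qquad(1\le r\le i_0),$$
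$$\frac{\rho(r,r)}{\rho(r-1,r-1)}=\frac{h-r+1}{\sqrt{2r(2r-1)}}\sqrt{\frac{r-i_0}{r+i_0}}\qquad(r>i_0).$$
Indeed, up to $o(1)$, the first is at most $\sqrt{2/3}$ and the second at most $1/\sqrt3$. The third is at most $2/\sqrt5$, $7/(6\sqrt3)$ and $3/4$ for $r/h$ in $[0.2,0.3]$, $[0.3,0.4]$ and $[0.4,1]$ respectively. Therefore
$$\rho(i,r)\le0.9^{\max(i-i_0,\,|r-i_0|)} .$$
By (13), the terms for which this exponent exceeds $h/100$ contribute $o(\kappa_0S(b))$ in total.

**Step 3: nearby terms.** In the remaining terms, $i\le i_0+h/100$ and $b$ lies in one of the four rows of the swap that contains $b^*$. Thus $r\in\{i_0-2,i_0-1,i_0\}$, and $r=i_0$ only on the row of $b^*$. Here we need (13) with a constant in place of $h^{O(1)}$.

The quantities $P_i^{-\sigma}/\alpha_i$ and $h!\,S$ are values of explicit monic polynomials of degrees $i+1$ and $h+1$. Cancel their common factors. Their ratio is then $\pm\prod_{i<l\le h}(l-r)^{-1}$ times a quotient with equally many, and boundedly many, linear factors above and below.

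These factors come from altered rows outside $[-i,i]$, from the extra roots, and from the moved root. All are $O(h)$, and those in the denominator have order $h$. On the row of $b^*$, those in the numerator have order $h$ too. Hence
$$\frac{|P_i^{-\sigma}|}{S}=O\!\left(\alpha_i\,h!\,\frac{(i-r)!}{(h-r)!}\right),$$
with a matching lower bound on the row of $b^*$. With (9), (10) and $Z^{(0)}\ge1/4$, this gives
$$|\Gamma_i(b)|=O\big(\rho(i,r)\,\kappa_0S(b)\big).$$

The ratios in Step 2 show that $\rho(i_0+1,i_0)$ and $\rho(i_0,i_0-1)$ are $O(h^{-1/2})$, with geometric decay afterwards. So the terms with $(i,r)\ne(i_0,i_0)$ contribute $O(h^{-1/2}\kappa_0S(b))$. By (11), the term $(i_0,i_0)$ is at most $\kappa_0S(b)/h$ in absolute value unless $b=b^*$.

Thus $\Gamma(b^*)=-(1+o(1))\kappa_0S(b^*)$, and $\Gamma(b)=o(\kappa_0S(b))$ uniformly for $b\ne b^*$. The lemma follows from (12). ∎

### E. Proof of Lemma 6

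Let $M_r(q)$ be the mean of $\hat q(U)^2$ over the sets $U$ of size $r$. Averaging over all flips and permutations of the variables of $f$ gives
$$\mathbb E\,\Lambda(f)^2=16^d\sum_U\hat f(U)^2\,M_{2d-|U|}(q).$$
It is therefore enough to prove, for the polynomials $q_{\rm I},q_{\rm II}$ of the two patterns, that
$$M_r(q_{\rm I})+M_r(q_{\rm II})\gtrsim4^{-d}\binom{2d-r}{d}^2\qquad(0\le r\le h).\tag{14}$$

The coefficient of $w^h$ in $q$ is $(h(h+1)-\gamma)/h!$, and $\gamma=O(h)$. So every $h$-subset of the $x$ variables has Fourier coefficient $\sim h^22^{-h}$. This proves (14) for $r=h$.

For the lower levels, consider $q_{\rm I}-q_{\rm II}$. It vanishes outside sheet 1. On sheet 1, with $\Pi^\pm=\Pi^\pm_{h,1}$,
$$h!\,(q_{\rm I}-q_{\rm II})=V(w)+(w-\beta_1)V^*(w),\qquad V=\Pi_{\rm I}^+-\Pi_{\rm II}^+,\quad V^*=\Pi_{\rm II}^--\Pi_{\rm I}^- .$$
The rows of sign $+$ in the two patterns have equal power sums of orders 0, 1 and 2. Their third power sums differ by 1152. So $V$ and $V^*$ have degrees $h-2$ and $h-3$, and both have leading coefficient $c=-384$.

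Put $W(w)=(-1)^{h-3}V^*(-w)$. Complementing $x$ multiplies Fourier level $r$ by $(-1)^r$. Hence the level-$r$ Fourier coefficient $a_r$ of $V+(w-\beta_1)V^*$, as a function of $x$, equals that of
$$V+(-1)^{h+r}(w+\beta_1)W .$$

Let $L_k=|x|(|x|-1)\cdots(|x|-k+1)$. Then $V/L_{h-9}$ and $W/L_{h-10}$ are polynomials in $w$ that do not depend on $h$. Since $wL_k=L_{k+1}+(k-h)L_k$, each of $V$, $wW$ and $W$ is a combination of the $L_k$ with $k\ge h-10$, with bounded coefficients. Their top terms are $cL_{h-2}$, $cL_{h-2}$ and $cL_{h-3}$ respectively.

The level-$r$ coefficient of $L_k$ is
$$\lambda_k(r)=k!\,2^{-k}\binom{2h-r}{k-r}.$$
In our range, $0\le\lambda_{k-1}(r)\le O(1/h)\,\lambda_k(r)$. Since $|\beta_1|\to\infty$, we obtain, uniformly in $r$,
$$a_r\sim-c\,\beta_1\lambda_{h-3}(r)\qquad(0\le r\le h-3,\ h+r\text{ odd}).$$
For even $h$ we also need $r=0$. There $2\lambda_{h-2}(0)=(h+3)\lambda_{h-3}(0)$ and $\beta_1\sim-10.6\,h$, so $a_0\sim-9.6\,c\,h\,\lambda_{h-3}(0)$.

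In all these cases
$$|a_r|/h!\gtrsim2^{-h}\binom{2h-r}{h+3}.$$
The indicator of sheet 1 has four Fourier coefficients $\pm1/4$, at levels $0,1,1,2$. So $q_{\rm I}-q_{\rm II}$ has coefficients of this size on an $h^{-O(1)}$ fraction of the sets at each of the levels $r$, $r+1$ and $r+2$. These levels cover $0,\dots,h-1$. Bounded shifts of the arguments change a nonzero binomial coefficient by a factor $h^{O(1)}$, so (14) follows. ∎
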